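\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\def\1{{\bf 1}}
\def\L{{\cal L}}
\def\LL{{\sf L}}
\def\DD{{\sf D}}
\def\AA{{\sf A}}
\def\NN{{\sf N}}
\def\QQ{{\sf Q}}
\def\PP{{\sf P}}
\def\II{{\sf I}}
\def\k{{\sf k}}
\def\u{{\sf u}}
\def\v{{\sf v}}
\def\e{{\sf e}}
\def\f{{\sf f}}
\def\p{{\sf p}}
\def\x{{\sf x}}
\def\y{{\sf y}}
\def\z{{\sf z}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{example}[proposition]{Example}

\begin{document}

\begin{frontmatter}

\title{Preserving Kemeny's constant via cliques:\\ a Tur\'an theorem for random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral sparsifiers preserve Kemeny's constant approximately. We ask how many edges a reweighted spanning subgraph needs in order to preserve it exactly. The answer rests on a Tur\'an-type inequality: every connected loopless network with $n\ge2$ vertices and clique number $\omega$ satisfies $K\ge n-2+1/\omega$, and on every connected graph this is the infimum of $K$ over all conductances. We characterize equality, prove a linear stability estimate, and extend the inequality to other functions of the normalized Laplacian spectrum. Writing $\delta=K-n+2$, we deduce that the least number of edges is $n-1+\binom{\lfloor1/\delta\rfloor}{2}$ when $n\ge4$ and $1/\delta$ is not an integer, and we settle the integer case as well. We also show that, for all $n\ge r\ge3$, the Tur\'an graph is the unique minimizer of Kemeny's constant among connected unweighted $K_{r+1}$-free graphs on $n$ vertices.
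\end{abstract}

\end{frontmatter}

\section{Introduction}

Kemeny's constant $K(G)$ is the mean duration of a trip of the random walk on a connected network $G$ to a destination drawn from the stationary distribution. It is a standard measure of how easily a network is traversed, and one would like to know which edges are responsible for its value.

Abiad, Carmona, Encinas, Jim\'enez and Samperio \cite{ACEJS} proved that a spectral $\epsilon$-approximation changes Kemeny's constant by a factor of at most $(1+\epsilon)/(1-\epsilon)$. In their experiments the change is far smaller, even after most edges have been removed. This suggests a question: what is the least number of edges of $G$ that can be reweighted to give a connected spanning network with exactly the same Kemeny constant? On almost any subgraph it is easy to make the constant large. The difficulty is to know how small it can be made.

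Our first contribution solves this minimization problem. Every connected loopless network with $n\ge2$ vertices and clique number $\omega$ satisfies
\begin{equation}\label{eq:main}
K(G)\ge n-2+\frac1\omega
\end{equation}
(Corollary \ref{cor:kemeny}), and the bound is best possible on each underlying graph (Proposition \ref{prop:range}). Kemeny's constant therefore gives a variational formula for the clique number, in the spirit of Motzkin and Straus \cite{MS65}. We derive \eqref{eq:main} from a general inequality for the normalized Laplacian spectrum (Theorem \ref{thm:spectral}), and we show that near equality forces the network to be nearly $\omega$-partite (Proposition \ref{prop:stable}).

Two special cases of \eqref{eq:main} are well known: $K(G)\ge(n-1)^2/n$, which serves as a benchmark in \cite{ACEJS}, and $K(G)\ge n-3/2$ for bipartite graphs; see \cite{CDK22}. Abiad {\it et al.} \cite{ACEGJS} bound Kemeny's constant by matrix compression and interlacing. Applied to a proper colouring, that technique gives $K(G)\ge n-2+1/\chi$, where $\chi$ is the chromatic number. We regard this bound as known, and it is the closest to ours. It does not imply \eqref{eq:main}, since $\chi$ is unbounded even when $\omega=2$, and the majorization behind it is false for $\omega$ (Example \ref{ex:c5}). For the adjacency spectrum, passing from $\chi$ to $\omega$ is a well-studied problem; see \cite{BN07,LTZ26,Ni02,Wi86}.

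Kirkland \cite{Ki10} minimized Kemeny's constant over all Markov chains on a given directed graph, where the answer is governed by a longest cycle. For reversible chains with a prescribed stationary distribution the problem is convex and has been treated by numerical optimization \cite{DGM25,PAB15}. Here the chain is reversible and the stationary distribution is free.

Our second contribution concerns unweighted graphs, for which \eqref{eq:main} need not be attained. We show that the Tur\'an graph minimizes Kemeny's constant among connected $K_{r+1}$-free graphs of any order $n\ge r$, uniquely so when $r\ge3$ (Theorem \ref{thm:turan}). An asymptotic version holds for every forbidden non-bipartite subgraph (Corollary \ref{cor:es}).

Finally, Theorem \ref{thm:sparse} answers the sparsification question for all connected networks with at least four vertices. Its proof uses \eqref{eq:main} twice. Applied to the sparsifier, it shows that a clique of a certain size must be kept. Applied to the original network, it shows that such a clique is available.

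\section{Preliminaries}

We follow the notation of \cite{ACEJS}. A \emph{network} $G=(V,E,c)$ is a connected simple graph with $n\ge2$ vertices and $m$ edges, together with positive conductances $c_{ij}=c_{ji}$ on its edges. We put $c_{ij}=0$ for all other pairs, including $i=j$. The network is \emph{unweighted} if all its conductances equal $1$. Its clique number $\omega(G)\ge2$ is that of $(V,E)$.

The degrees $k_i=\sum_jc_{ij}$ form the vector $\k$ and the diagonal matrix $\DD$. Their sum is $\vol(G)$, and $\pi_i=k_i/\vol(G)$ is the stationary distribution. With $\AA=(c_{ij})$, set
\[
\LL_G=\DD-\AA,\qquad \NN=\DD^{-1/2}\AA\DD^{-1/2},\qquad \L_G=\II-\NN .
\]
The eigenvalues of $\L_G$ are $0=\mu_1<\mu_2\le\dots\le\mu_n\le2$, and its kernel is spanned by the unit vector $\u$ with entries $u_i=\sqrt{\pi_i}$. The largest eigenvalue of $\LL_G$ is $\gamma_n$, the symbol $\#$ denotes the group inverse, and $x_+=\max\{x,0\}$.

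We use the convention $K(G)=\sum_{i=2}^n1/\mu_i$. Since $\tr\NN=0$,
\begin{equation}\label{eq:trace}
\sum_{i=2}^n(\mu_i-1)=1 .
\end{equation}
The identity $1/\mu=1-(\mu-1)+(\mu-1)^2/\mu$ then shows that the \emph{excess} of $G$,
\begin{equation}\label{eq:excess}
\delta(G):=K(G)-n+2=\sum_{i=2}^n\frac{(\mu_i-1)^2}{\mu_i},
\end{equation}
is positive.

\section{Clique bounds and Tur\'an networks}\label{sec:clique}

A proper colouring with $r$ colours defines a Markov chain that resamples the current vertex within its colour class. This chain never moves along an edge, and the squares of its eigenvalues add up to $r$. We first show that such a chain exists whenever the clique number is at most $r$, with the sum of squares now at most $r$. The proof combines the dual form of quadratically regularized optimal transport (see \cite{LMM21}) with a greedy partition of the kind used in Erd\H{o}s's proof of Tur\'an's theorem \cite{Er70}. Here the greedy choice is made according to the dual potential.

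\begin{proposition}\label{prop:chain}
For every network $G$ there are a clique $C$ and a symmetric matrix $\QQ$ with nonnegative entries such that
\[
Q_{ij}=0\ \text{ for }\{i,j\}\in E,\qquad \QQ\u=\u,\qquad \tr(\QQ^2)\le|C| .
\]
\end{proposition}

\begin{proof}
Let $B(i)=\{j\in V:\{i,j\}\notin E\}$, so that $i\in B(i)$. For $\f\in\mathbb R^n$ define
\[
\Phi(\f)=\sum_{i\in V}\sum_{j\in B(i)}\pi_i\pi_j(f_i+f_j)_+^2-4\sum_{i\in V}\pi_if_i .
\]
This function is convex and continuously differentiable. Keeping only the terms with $j=i$ gives $\Phi(\f)\ge4\sum_i\big(\pi_i^2(f_i)_+^2-\pi_if_i\big)$, which tends to infinity with $\|\f\|_2$. Hence $\Phi$ has a minimizer $\f$, and the vanishing of the gradient there reads
\begin{equation}\label{eq:kkt}
\sum_{j\in B(i)}\pi_j(f_i+f_j)_+=1,\qquad i\in V .
\end{equation}
Put $Q_{ij}=u_iu_j(f_i+f_j)_+$ if $j\in B(i)$, and $Q_{ij}=0$ otherwise. By \eqref{eq:kkt} and symmetry, $\QQ\u=\u$ and
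\[
\tr(\QQ^2)=\sum_{i\in V}\sum_{j\in B(i)}\pi_i\pi_j(f_i+f_j)_+(f_i+f_j)=2\sum_{i\in V}\pi_if_i .
\]

Now let $U_1=V$. While $U_s\ne\emptyset$, choose $i_s\in U_s$ with $f_{i_s}$ largest, and set
\[
W_s=U_s\cap B(i_s),\qquad U_{s+1}=U_s\setminus W_s .
\]
The sets $W_s$ partition $V$. All vertices of $U_{s+1}$ are adjacent to $i_s$, so the chosen vertices form a clique $C$. By the choice of $i_s$ and \eqref{eq:kkt},
\[
2\sum_{j\in W_s}\pi_jf_j\le\sum_{j\in W_s}\pi_j(f_{i_s}+f_j)_+\le1 .
\]
Adding these $|C|$ inequalities gives $\tr(\QQ^2)\le|C|$.
\end{proof}

We call $G$ a \emph{Tur\'an network} if $(V,E)$ is complete multipartite and $c_{ij}=\theta_i\theta_j$ on every edge, where the numbers $\theta_i$ are positive and have the same sum on each part. The unweighted graphs $K_n$ and $K_{p,q}$ are examples, and so is a star with arbitrary conductances. These networks are the extremal ones in the following inequality.

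\begin{theorem}\label{thm:spectral}
Let $G$ be a network with clique number $r$, and let $\varphi\in C^3(0,2]$ satisfy $\varphi''\ge0$ and $\varphi'''\le0$. Then
\begin{equation}\label{eq:spectral}
\sum_{i=2}^n\varphi(\mu_i)\ge(n-r)\varphi(1)+(r-1)\varphi\Big(\frac r{r-1}\Big).
\end{equation}
If $\varphi'''<0$ on $(0,2]$, equality holds if and only if $G$ is a Tur\'an network.
\end{theorem}

\begin{proof}
Let $\v_1=\u,\v_2,\dots,\v_n$ be orthonormal eigenvectors of $\L_G$ for $\mu_1,\dots,\mu_n$, and take $\QQ$ from Proposition \ref{prop:chain}. Write
\[
a=\frac1{r-1},\qquad x_i=\mu_i-1,\qquad q_i=\v_i^\top\QQ\v_i .
\]
The matrix $\QQ$ is similar to the stochastic matrix $(Q_{ij}u_j/u_i)$, so its eigenvalues lie in $[-1,1]$. Moreover, $q_1=1$ and $\sum_{i=1}^nq_i^2\le\tr(\QQ^2)\le r$. Since $\NN$ and $\QQ$ have disjoint supports, $0=\tr(\NN\QQ)=-\sum_{i=1}^nx_iq_i$. Therefore
\begin{equation}\label{eq:q}
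q_i\le1,\qquad\sum_{i=2}^nq_i^2\le r-1,\qquad\sum_{i=2}^nx_iq_i=1 .
\end{equation}

We first treat a family of piecewise quadratic functions. For $b,x\in(-1,1]$, let
\[
h_b(x)=\int_0^x(x-y)\1_{\{y<b\}}\,dy=
\begin{cases}
\frac12(b-x)_+^2,&b\le0,\\[1mm]
\frac12x^2-\frac12(x-b)_+^2,&b>0,
\end{cases}
\]
and put
\[
\Delta(b)=\sum_{i=2}^nh_b(x_i)-(r-1)h_b(a).
\]
We claim that $\Delta(b)\ge0$. This is clear for $b\le0$, because then $h_b(a)=0$. For $b>0$ we have $h_b(x)=\max_{y\le b}(xy-y^2/2)$. Let $s=\min\{a,b\}$. By \eqref{eq:q}, the choice $y=sq_i$ is admissible, and
\[
\sum_{i=2}^nh_b(x_i)\ge s\sum_{i=2}^nx_iq_i-\frac{s^2}2\sum_{i=2}^nq_i^2\ge s-\frac{(r-1)s^2}2=(r-1)h_b(a).
\]

To pass to $\varphi$, insert $\varphi''(1+y)=\varphi''(2)+\int_y^1|\varphi'''(1+b)|\,db$ into Taylor's formula with integral remainder. This gives
\[
\varphi(1+x)=\varphi(1)+\varphi'(1)x+\varphi''(2)h_1(x)+\int_{-1}^1h_b(x)\,|\varphi'''(1+b)|\,db ,
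\]
where the integrand vanishes for $b\le\min\{x,0\}$. By \eqref{eq:trace}, the constant and linear terms contribute equally to the two sides of \eqref{eq:spectral}. The left side minus the right side is thus
\begin{equation}\label{eq:gap}
\varphi''(2)\Delta(1)+\int_{-1}^1\Delta(b)\,|\varphi'''(1+b)|\,db\ \ge\ 0 .
\end{equation}

Suppose now that $\varphi'''<0$ and that equality holds. Since $\Delta$ is continuous, it vanishes on $(-1,1]$. From $\Delta(0)=0$ we get $x_2,\dots,x_n\ge0$. If $\ell$ of these numbers are positive, then $\Delta(b)=(r-1-\ell)b^2/2$ for small $b>0$, so $\ell=r-1$. Their sum is $1$, and $\Delta(1)=0$ says that the sum of their squares is $1/(r-1)$. Hence they all equal $a$, that is,
\begin{equation}\label{eq:proj}
\NN=\u\u^\top-a\PP
\end{equation}
for an orthogonal projection $\PP$ of rank $r-1$ with $\PP\u=0$.

The matrix with entries
\[
\frac{aP_{ij}}{u_iu_j}=1-\frac{N_{ij}}{u_iu_j}
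\]
is positive semidefinite with unit diagonal, so it is the Gram matrix of unit vectors $\z_1,\dots,\z_n$. Two vertices $i,j$ are non-adjacent exactly when $\z_i=\z_j$. Thus $(V,E)$ is complete multipartite, and it has $r$ parts $V_1,\dots,V_r$ because its clique number is $r$.

Every column of $\PP$ is orthogonal to $\u$ and has the form $(u_ig_i)_{i\in V}$ with $g$ constant on each part. Such vectors form a space of dimension $r-1$, so $\PP$ is the projection onto that space:
\begin{equation}\label{eq:P}
\frac{P_{ij}}{u_iu_j}=
\begin{cases}
\pi(V_s)^{-1}-1,&i,j\in V_s,\\
-1,&i,j\text{ in different parts}.
\end{cases}
\end{equation}
The diagonal of \eqref{eq:proj} now gives $\pi(V_s)=1/r$, and its entries on the edges give $c_{ij}=(1+a)k_ik_j/\vol(G)$. Hence $G$ is a Tur\'an network.

Conversely, a Tur\'an network with $r$ parts has $\pi(V_s)=1/r$ and $N_{ij}=(1+a)u_iu_j$ on its edges. It therefore satisfies \eqref{eq:proj} with $\PP$ as in \eqref{eq:P}, and equality holds in \eqref{eq:spectral}.
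\end{proof}

Let $\tau(G)$ be the sum, over all spanning trees of $G$, of the product of their conductances.

\begin{corollary}\label{cor:kemeny}
Every network $G$ with clique number $r$ satisfies
\[
K(G)\ge n-2+\frac1r
\qquad\text{and}\qquad
\tau(G)\le\Big(\frac r{r-1}\Big)^{r-1}\,\frac{k_1\cdots k_n}{\vol(G)} .
\]
In each case, equality holds if and only if $G$ is a Tur\'an network.
\end{corollary}

\begin{proof}
Take $\varphi(\mu)=1/\mu$ and $\varphi(\mu)=-\log\mu$. In the second case, use the matrix-tree theorem in the form $\mu_2\cdots\mu_n=\tau(G)\vol(G)/(k_1\cdots k_n)$.
\end{proof}

The second inequality strengthens a bound of Grone and Merris \cite{GM88}, which has $n$ in place of $r$.

The proof of \eqref{eq:spectral} used the clique number only through $\tr(\QQ^2)\le r$. Consequently, the clique of Proposition \ref{prop:chain}, which is found by one convex minimization and one greedy pass, already has at least $1/\delta(G)$ vertices.

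\begin{example}\label{ex:c5}{\rm
With $r=\chi$, inequality \eqref{eq:spectral} holds for every convex $\varphi$. Indeed, the restrictions of $\u$ to the colour classes span a space $S$ that contains $\u$. The compressions of $\L_G$ to $S\cap\u^\perp$ and to $S^\perp$ have traces $\chi$ and $n-\chi$, and Jensen's inequality applies.

With $r=\omega$, convexity is not enough. The nonzero eigenvalues of the cycle $C_5$ are $(5\pm\sqrt5)/4$, each with multiplicity two. For $\varphi(\mu)=\mu^7$, the left side of \eqref{eq:spectral} is less than $127$, while the right side is $131$.
}\end{example}

The first term of \eqref{eq:gap} also controls the distance from $G$ to an $r$-partite network. To see this, we use a weighted form of F\"uredi's stability argument \cite{Fu15}.

\begin{proposition}\label{prop:stable}
Let $G$ be a network with clique number $r$. Then $V$ has a partition into at most $r$ sets such that the fraction $\beta$ of the total conductance lying inside the sets satisfies
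\[
K(G)\ge n-2+\frac1r+\frac\beta{10}.
\]
\end{proposition}

\begin{proof}
Construct $U_s$ and $W_s$ as in Proposition \ref{prop:chain}, but now choose $i_s\in U_s$ to maximize $\pi(U_s\setminus B(i_s))$. There are again at most $r$ sets $W_s$, and $\pi(U_s\setminus B(j))\le\pi(U_{s+1})$ for all $j\in W_s$. Multiplying by $2\pi_j$ and adding over $j$ and $s$ yields
\[
\sum_{i,j}\kappa_{ij}\pi_i\pi_j\le2\sum_s\pi(W_s)\pi(U_{s+1})=1-\sum_s\pi(W_s)^2\le\frac{r-1}r ,
\]
where $\kappa_{ij}$ is $2$ on edges inside a set, $1$ on the other edges, and $0$ elsewhere. Since $N_{ij}u_iu_j=c_{ij}/\vol(G)$, the Cauchy--Schwarz inequality gives
\[
\big(1+(\sqrt2-1)\beta\big)^2=\Big(\sum_{i,j}N_{ij}\sqrt{\kappa_{ij}}\,u_iu_j\Big)^2\le\frac{r-1}r\tr(\NN^2).
\]
Hence $2\Delta(1)=\tr(\NN^2)-\frac r{r-1}\ge2(\sqrt2-1)\beta\ge\frac45\beta$. For $\varphi(\mu)=1/\mu$ we have $\varphi''(2)=1/4$, so the quantity in \eqref{eq:gap} is at least $\beta/10$.
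\end{proof}

\section{Rayleigh-quotient bounds and Tur\'an graphs}\label{sec:unweighted}

An unweighted Tur\'an network with $r\ge3$ parts has parts of equal size. Corollary \ref{cor:kemeny} therefore leaves the unweighted extremal problem open when $r$ does not divide $n$. In this section we solve it with a Rayleigh-quotient estimate for $\LL_G^\#$. In \cite{ACEJS,Wa17} this estimate is applied to the orthogonal degree vector. We apply it to the centred rows of the transition matrix.

\begin{proposition}\label{prop:triangles}
Let $G$ be a connected unweighted graph with $t$ triangles. Then
\begin{equation}\label{eq:triangles}
K(G)\ \ge\ n-2+\frac1{\gamma_n}\Big(n-\frac{\|\k\|_2^2}{2m}\Big)\ \ge\ n-\frac32-\frac{3t}{2mn}.
\end{equation}
The two ends are equal if and only if $G$ is complete multipartite.
\end{proposition}

\begin{proof}
Let $\e_i$ be the $i$-th standard basis vector, $\p_i=\AA\e_i/k_i$ and $\z_i=\p_i-\boldsymbol\pi$. Then $\z_i\perp\1$ and $\sqrt{k_i}\,\DD^{-1/2}\z_i=(\NN-\u\u^\top)\e_i$. For every $\z\perp\1$ we have $\z^\top\LL_G^\#\z=\z^\top\DD^{-1/2}\L_G^\#\DD^{-1/2}\z$. Hence, by \eqref{eq:excess},
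\[
\delta(G)=\tr\big((\NN-\u\u^\top)^2\L_G^\#\big)=\sum_{i=1}^nk_i\,\z_i^\top\LL_G^\#\z_i\ge\frac1{\gamma_n}\sum_{i=1}^nk_i\|\z_i\|_2^2 .
\]
Since $k_i\|\p_i\|_2^2=1$ and $\sum_ik_i\p_i=2m\boldsymbol\pi$, the last sum equals $n-\|\k\|_2^2/(2m)$. This proves the first inequality.

If the edge $\{i,j\}$ lies in $t_{ij}$ triangles, then $k_i+k_j\le n+t_{ij}$. Adding over the edges gives $\|\k\|_2^2\le mn+3t$. Together with the standard bound $\gamma_n\le n$, this proves the second inequality.

Equality of the two ends forces $k_i+k_j=n+t_{ij}$ on every edge. Then no vertex is non-adjacent to both ends of an edge, so non-adjacency is transitive and $G$ is complete multipartite. Conversely, such a graph has $k_i+k_j=n+t_{ij}$ on every edge. Each $\z_i$ is constant on the parts and orthogonal to $\1$, which gives $\LL_G\z_i=n\z_i$. Thus all the estimates are equalities.
\end{proof}

Kemeny's constant of a complete multipartite graph was computed earlier by Hu and Kirkland \cite{HK19}. By Proposition \ref{prop:triangles}, it remains to maximize the number of triangles per edge. We do so by Zykov's symmetrization, applied to a linear combination of clique counts as in \cite{Bo76}. The \emph{Tur\'an graph} $T_r(n)$ is the complete $r$-partite graph on $n$ vertices whose part sizes differ by at most one.

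\begin{theorem}\label{thm:turan}
Let $2\le r\le n$, and let $G$ be a connected unweighted $K_{r+1}$-free graph on $n$ vertices. Then
\[
K(G)\ge K(T_r(n)).
\]
For $r=2$, equality holds exactly for the complete bipartite graphs. For $r\ge3$, it holds only for $T_r(n)$.
\end{theorem}

\begin{proof}
The case $r=2$ is Proposition \ref{prop:triangles} with $t=0$. Let $r\ge3$, and let $\sigma_j$ denote the $j$-th elementary symmetric polynomial. If $\y\in\mathbb Z_{\ge0}^r$ has sum $n$, the complete multipartite graph with part sizes $\y$ has $\sigma_2(\y)$ edges and $\sigma_3(\y)$ triangles. Let $\rho>0$ be the maximum of $\sigma_3(\y)/\sigma_2(\y)$ over those $\y$ with $\sigma_2(\y)>0$.

We first show that the maximum is attained only by the part sizes of $T_r(n)$. Suppose that a maximizer has $y_1\ge y_2+2$, and put $s=y_1+y_2$ and $\z=(y_3,\dots,y_r)$. Then
\begin{align*}
\sigma_3(\y)&=y_1y_2\,\sigma_1(\z)+s\,\sigma_2(\z)+\sigma_3(\z),\\
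\sigma_2(\y)&=y_1y_2+s\,\sigma_1(\z)+\sigma_2(\z).
\end{align*}
As $\rho>0$, we have $\z\ne0$. Thus $\sigma_2(\z)<\sigma_1(\z)^2$ and $\sigma_3(\z)\le\sigma_1(\z)\sigma_2(\z)$, which gives $\rho<\sigma_1(\z)$. Replacing $(y_1,y_2)$ by $(y_1-1,y_2+1)$ increases $y_1y_2$ and fixes $s$. It therefore makes $\sigma_3-\rho\sigma_2$ positive, a contradiction.

Next we show that every $K_{r+1}$-free graph on $n$ vertices, connected or not, satisfies
\begin{equation}\label{eq:zykov}
t\le\rho m .
\end{equation}
For $\x\in\mathbb Z_{\ge0}^V$ with sum $n$, let
\[
\Psi(\x)=\sum_{\text{triangles }\{i,j,l\}}x_ix_jx_l-\rho\sum_{\{i,j\}\in E}x_ix_j .
\]
If $i\ne j$ are non-adjacent, then $\Psi$ is affine in $(x_i,x_j)$. We may therefore move all of $x_i+x_j$ to one of the two vertices without decreasing $\Psi$. Starting from $\1$ and repeating this step within the support, we reach a vector supported on a clique. The clique has at most $r$ vertices, so $\Psi\le0$ at this vector. Hence $t-\rho m=\Psi(\1)\le0$.

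By \eqref{eq:triangles} and \eqref{eq:zykov}, $K(G)\ge n-\frac32-\frac{3\rho}{2n}=K(T_r(n))$. Equality requires $G$ to be complete multipartite with $t/m=\rho$, that is, $G=T_r(n)$.
\end{proof}

The same inequalities give an analogue of the Erd\H{o}s--Stone theorem.

\begin{corollary}\label{cor:es}
Let $F$ be a fixed graph with chromatic number $r+1\ge3$. As $n\to\infty$, the minimum of $K(G)$ over connected unweighted $F$-free graphs on $n$ vertices is $n-2+1/r+o(1)$.
\end{corollary}

\begin{proof}
The graph $T_r(n)$ is $F$-free and has $\rho=\big(\frac{r-2}{3r}+o(1)\big)n$ triangles per edge, which gives the upper bound. Erd\H{o}s, Frankl and R\"odl \cite{EFR86} proved that any $F$-free graph on $n$ vertices can be made $K_{r+1}$-free by deleting $o(n^2)$ edges. Each edge lies in fewer than $n$ triangles, so \eqref{eq:zykov}, which is trivial for $r=2$, gives $t\le\rho m+o(n^3)$. Also, $6t=\tr(\AA^3)\le(2m)^{3/2}$. Therefore
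\[
\frac t{mn}\le\min\Big\{\frac\rho n+\frac{o(n^2)}m,\ \frac{\sqrt{2m}}{3n}\Big\}\le\frac{r-2}{3r}+o(1),
\]
and the lower bound follows from \eqref{eq:triangles}.
\end{proof}

\section{Preserving Kemeny's constant with the fewest edges}\label{sec:sparse}

We now return to sparsification. The first step is to find all the values that Kemeny's constant takes on a given graph. We use the elementary fact that a connected graph with $n\ge4$ vertices is either a star or has two disjoint edges.

\begin{proposition}\label{prop:range}
Let $\Gamma=(V,E)$ be a connected graph with $n\ge2$ vertices and clique number $\omega$. Then
\[
\inf_{c>0}K(V,E,c)=n-2+\frac1\omega ,
\]
and the infimum is attained if and only if $\Gamma$ is complete multipartite. If $\Gamma$ has two disjoint edges, every larger real number is also attained.
\end{proposition}

\begin{proof}
Take any network $H$, and join a new vertex to some of its vertices by edges of conductance $\eta$. The new entries of the normalized adjacency matrix are $O(\sqrt\eta)$, and the old ones converge to those of $H$ as $\eta\to0$. In the limit, the normalized Laplacian spectrum is that of $H$ with an additional eigenvalue $1$. Thus the excess tends to $\delta(H)$.

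Start from a maximum clique of $\Gamma$ with unit conductances, whose excess is $1/\omega$. Add the other vertices one at a time, with all their edges to earlier vertices, in an order that keeps the graph connected. Choosing $\eta$ small enough at each step gives conductances on $\Gamma$ with excess arbitrarily close to $1/\omega$. Corollary \ref{cor:kemeny} gives the matching lower bound. It also gives the statement on attainment, since every complete multipartite graph carries a Tur\'an network.

Finally, suppose that $\Gamma$ has two disjoint edges. Give them conductance $1$, and give all other edges conductance $\eta$. On the two-dimensional space spanned by the indicator vectors of these two vertex pairs, $\z^\top\LL_G\z/\z^\top\DD\z=O(\eta)$. Hence $\mu_2\to0$ and $K\to\infty$ as $\eta\to0$. Since $K$ is continuous on the connected set $(0,\infty)^E$, its range is an interval.
\end{proof}

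In particular, $\Gamma$ admits conductances with $K<n-2+1/r$ if and only if it contains $K_{r+1}$. Deciding this, given $\Gamma$ and a positive integer $r$, is therefore NP-complete.

For a network $G=(V,E,c)$, let $m^*(G)$ be the least number of edges of a network $G'=(V,E',c')$ with $E'\subseteq E$ and $K(G')=K(G)$. Outside a few boundary cases, this number depends only on $n$ and $K(G)$.

\begin{theorem}\label{thm:sparse}
Let $G$ be a network with $n\ge4$ vertices, $m$ edges and excess $\delta$, and let $r=\lfloor1/\delta\rfloor$. If $G$ is a Tur\'an network, then $m^*(G)=m$. Otherwise,
\[
m^*(G)=n-1+\binom r2 ,
\]
except in the following two cases, where $m^*(G)$ is smaller by one:
\begin{itemize}
\item[(a)] $\delta=1/2$ and some vertex of $G$ is adjacent to all the others;
\item[(b)] $\delta=1/(n-1)$.
\end{itemize}
In particular, the displayed formula holds whenever $1/\delta$ is not an integer.
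\end{theorem}

\begin{proof}
Throughout, $G'=(V,E',c')$ denotes a network with $E'\subseteq E$ and excess $\delta$. By Corollary \ref{cor:kemeny}, $\omega(G')\ge1/\delta$, with equality only if $G'$ is a Tur\'an network.

Suppose first that $G$ is a Tur\'an network. Then $\omega(G)=1/\delta=r$, so $\omega(G')=r$ and both underlying graphs are complete $r$-partite. Each part of $G$ is independent in $G'$, and hence lies in a part of $G'$. The two partitions have the same number of parts, so they coincide and $E'=E$.

From now on $G$ is not a Tur\'an network, so $\omega(G)\ge r+1$ by Corollary \ref{cor:kemeny}. Since $G$ is not a star, it has two disjoint edges. If $r\le1$, extend them to a spanning tree. As $\delta>1/2$, Proposition \ref{prop:range} provides conductances with excess $\delta$ on this tree. Thus $m^*(G)=n-1$.

Let $r\ge2$. Contracting the clique shows that a connected graph on $n$ vertices containing $K_{r+1}$ has at least
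\[
M:=\binom{r+1}2+n-r-1=n-1+\binom r2
\]
edges. Extend a clique of $G$ with $r+1$ vertices to a connected spanning subgraph with exactly $M$ edges. This subgraph is not a star, and $\delta>1/(r+1)$. By Proposition \ref{prop:range}, it has conductances with excess $\delta$. Hence $m^*(G)\le M$.

If $G'$ has fewer than $M$ edges, then $1/\delta\le\omega(G')\le r$. It follows that $\delta=1/r$ and that $G'$ is complete $r$-partite. Such a graph has at least
\[
\binom{r-1}2+(r-1)(n-r+1)=M-1+(r-2)(n-r-1)
\]
edges, with equality only when $r-1$ of its parts are singletons. Since $n\ge r+1$, we conclude that $G'$ has exactly $M-1$ edges, that $r-1$ of its parts are singletons, and that $r=2$ or $r=n-1$.

If $r=2$, then $G'$ is a spanning star and (a) holds. If $r=n-1$, then (b) holds. Conversely, in case (a) a spanning star of $G$ has $M-1$ edges and excess $1/2$. In case (b) we have $\omega(G)=n$, and deleting any edge leaves a complete $(n-1)$-partite graph with $M-1$ edges. A Tur\'an network on this graph has excess $1/(n-1)$.
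\end{proof}

\subsection{Numerical illustration}

Table \ref{tab} evaluates Theorem \ref{thm:sparse} on the five test networks of \cite{ACEJS}, using the values of $K(G)$ reported there.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{@{}lrrrr@{}}
\hline
Network & $n$ & $m$ & $\delta(G)$ & $m^*(G)$\\
\hline
Erd\H{o}s--R\'enyi & 1400 & 782516 & 0.2519 & 1402\\
Barbell & 1200 & 160001 & $3.208\cdot10^7$ & 1199\\
Barab\'asi--Albert & 3000 & 854850 & 4.302 & 2999\\
Jazz & 198 & 2742 & 20.470 & 197\\
Chung--Lu & 2000 & 199976 & 7.028 & 1999\\
\hline
\end{tabular}
\caption{Least number of edges needed to preserve Kemeny's constant exactly.}
\label{tab}
\end{table}

A spanning tree suffices for four of these networks. The Erd\H{o}s--R\'enyi instance has $1/4<\delta<1/3$, so no $K_4$-free network on its vertex set has the same Kemeny constant, however many edges it uses. A single $K_4$ with trees attached is enough.

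These sparsifiers are designed to preserve one number. Their conductances may be very uneven, and we do not claim that they are spectral approximations of $G$.

\end{document}
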